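# Which Combinations of Bregman Divergences Have an Exponential Family?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive combinations of Bregman divergences are Bregman divergences, so the clustering algorithms of Banerjee, Merugu, Dhillon and Ghosh apply to them. To read these algorithms as likelihood methods, one also needs an exponential family. We show that the sets of weights for which a convex combination of given divergences has one are exactly the closed subsets of the simplex. Every closed set occurs for real-analytic scalar divergences within a factor 1 ± ε of the Itakura-Saito distance. Near any power divergence strictly between the I-divergence and the Itakura-Saito distance, the construction is all-or-nothing: on the prescribed set every positive multiple of the combination has a regular exponential family, and off it no multiple has any. We also prove a rigidity theorem for two non-proportional scalar divergences on a common interval whose natural parameters both range over ℝ. No positive combination of them has an exponential family if both come from infinitely divisible families on the half-line. The same holds if one is the square loss, I-divergence or logistic loss and the other comes from any exponential family.

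## 1 Introduction

The choice of a distortion function is a central modeling decision in clustering. Banerjee, Merugu, Dhillon and Ghosh [1] showed that hard and soft k-means extend to all Bregman divergences, and they tied this choice to the choice of an exponential family. One attraction of the framework is that divergences can be blended. Their example is a convex combination of KL-divergence and squared Euclidean distance, used for text [1, §5].

Theorem 3 of [1] assigns an exponential family to every Bregman divergence. This is too much to ask, and the journal version [2] restricts the bijection to *regular* divergences, which are by definition dual to log-partition functions. The definition does not say what happens when divergences on the same feature are blended.

We therefore ask: *given divergences D₁, …, D_k, for which weights w can Σ wᵢDᵢ have an exponential family?* One might hope that these weights form a convex set, or at least a simple set when the Dᵢ are analytic and nearly equal to a familiar divergence. We show that the set is closed and that nothing else is true of it in general. For instance, there are two analytic divergences, both within one percent of the Itakura-Saito distance, for which (1−t)D₁ + tD₂ has an exponential family exactly when t lies in the Cantor set.

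The construction needs a natural parameter that is bounded on one side. Our second result shows that this is not an artifact of the proof. Among infinitely divisible families on the half-line whose natural parameter ranges over ℝ, every nontrivial blend of two destroys the exponential family.

Section 2 gives the definitions and proves closedness. Section 3 contains the construction and section 4 the rigidity theorem. We discuss earlier work in section 5 and conclude in section 6.

Throughout, Δ is the simplex of probability vectors in ℝᵏ. For n ∈ ℕᵏ, where 0 ∈ ℕ, we write |n| = Σnᵢ, n! = Πnᵢ! and wⁿ = Πwᵢ^{nᵢ}. The Laplace transform of a measure ρ is ∫e^{θx}ρ(dx). A signed measure is determined by its transform on any open interval of absolute convergence.

## 2 Exponential Bregman Divergences

A *generator* is a C² function φ with φ″ > 0 on an open interval S. Its Bregman divergence is

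$$D_\varphi(x,y)=\varphi(x)-\varphi(y)-(x-y)\varphi'(y)=\int_y^x(x-s)\varphi''(s)\,ds. \tag{2.1}$$

The natural parameter ranges over Θ = φ′(S), and the *mean function* is m = (φ′)⁻¹ : Θ → S. The Legendre conjugate ψ(θ) = θm(θ) − φ(m(θ)) satisfies ψ′ = m. For θ = φ′(y) we have

$$\exp(-D_\varphi(x,y))=e^{\theta x-\psi(\theta)}\,e^{-\varphi(x)}.$$

The correspondence of [1] asks for one base measure that makes these functions probability densities for all y. Absorbing e^{−φ} into that measure gives the following definition.

**Definition 1.** A generator φ, or its divergence, is *exponential* if e^ψ is the Laplace transform on Θ of a positive measure on ℝ. The family is *regular* if this transform converges exactly on an open set.

For β > 0 the conjugate of βφ is βψ(θ/β). Hence βφ is exponential if and only if e^{βψ} is such a transform on Θ.

**Definition 2.** A generator is *infinitely divisible* if S = (0,∞), Θ = (−∞,b) with b ≤ ∞, and

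$$m(\theta)=\int_{(0,\infty)}e^{\theta y}\mu(dy)$$

for a positive measure μ. It is *compound Poisson* if also ∫_{(0,1]} μ(dy)/y < ∞.

For such a generator, ψ(θ) − ψ(θ₀) = ∫(e^{θy} − e^{θ₀y}) μ(dy)/y. By the Lévy–Khintchine formula [11], every positive multiple of φ is exponential, with a measure on [0,∞). If b < ∞, these families are regular when ψ(b−) = ∞. We also use the converse part of that formula: if all positive multiples of a generator are exponential, then ψ″ is the Laplace transform of a positive measure.

**Example 1.** The *power divergences* have φ″(x) = x⁻ᵖ on (0,∞). For p = 1 we get the I-divergence, with m(θ) = e^θ and b = ∞. For p > 1 we may take b = 0, and μ has density proportional to y^{1/(p−1)−1}. The case p = 2 is the Itakura-Saito distance. For 1 < p < 2 the generator is compound Poisson and its families are regular.

**Example 2.** The scalar version of the blend in [1, §5] has φ′(x) = α log x + βx with α, β > 0. It is never exponential. If it were, then since Θ = ℝ the function e^ψ would be entire, and m would be meromorphic on ℂ. The identity m = exp((θ − βm)/α) rules out poles. So g = θ − βm is entire and satisfies θ = g + βe^{g/α}. Thus g is injective, hence affine. Then m is affine, which is impossible for a positive nonconstant function on ℝ. This example also follows from [3].

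Given generators φ₁, …, φ_k on a common interval and w ∈ Δ, put φ_w = Σwᵢφᵢ. Its divergence is ΣwᵢD_{φᵢ}. We write Θ_w, m_w and ψ_w for the associated objects.

**Proposition 1.** *The set {w ∈ Δ : φ_w is exponential} is closed.*

*Proof.* Let w⁽ʲ⁾ → w, with each w⁽ʲ⁾ in the set. The corresponding generators and their derivatives converge locally uniformly. So each compact interval J ⊂ Θ_w eventually lies in Θ_{w⁽ʲ⁾}, and ψ_{w⁽ʲ⁾} → ψ_w on J. Tilt and normalize the measures at an interior point of J. The continuity theorem for moment generating functions [5] shows that e^{ψ_w} is the transform of a positive measure on the interior of J. By uniqueness, this measure does not depend on J. ∎

## 3 Arbitrary Sets of Weights

Adding generators adds their derivatives, whereas Definition 2 concerns the inverse of the derivative. We first find a parametrization in which this inversion is an explicit linear operation on measures. We then use it to remove one ball of weights at a time.

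### 3.1 A linear parametrization

Fix a₁, …, a_k ∈ (0,1), and write a·n = Σaᵢnᵢ. For t < 0 define

$$\kappa_i(t)=t+1-e^{a_it},\qquad \kappa_w=\sum_i w_i\kappa_i .$$

Then 1 − max aᵢ ≤ κ_w′ ≤ 1, and κ_w is an increasing bijection of (−∞,0) onto itself. Let τ_w be its inverse. For y > 0 define a positive measure K_w(y,·) by placing, for each n ∈ ℕᵏ,

$$\text{mass}\quad \frac yx\,e^{-x}\,\frac{(xw)^n}{n!}\quad\text{at the point}\quad x=y+a\cdot n. \tag{3.1}$$

For a signed measure σ write σK_w = ∫K_w(y,·)σ(dy).

**Proposition 2.** *For y > 0 and θ < 0,*

$$\int e^{\theta x}K_w(y,dx)=e^{y\tau_w(\theta)}. \tag{3.2}$$

*Let σ be a signed measure on (0,∞) whose Laplace transform M converges absolutely on (−∞,0), has M′ > 0, and maps (−∞,0) onto (0,∞). Define real-analytic generators on (0,∞) by φᵢ′ = κᵢ ∘ M⁻¹. Then Θ_w = (−∞,0), and m_w is the Laplace transform of σK_w.*

*Proof.* We use Lagrange's theorem [12, §7.32]. If f and F are analytic on a closed disc centered at s, and |f(t)| < |t − s| on its boundary, then t = s + f(t) has exactly one root in the disc, and at that root

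$$F(t)=F(s)+\sum_{j\ge1}\frac1{j!}\frac{d^{j-1}}{ds^{j-1}}\big[F'(s)f(s)^j\big].$$

Take s = θ − 1, f(t) = Σwᵢe^{aᵢt}, F(t) = e^{yt}, and radius 1. On the disc Re t ≤ θ < 0, so |f| < 1. The root is τ_w(θ), because τ_w(θ) − s = f(τ_w(θ)) ∈ (0,1). Expanding fʲ gives

$$e^{y\tau_w(\theta)}=\sum_{n}y\,(y+a\cdot n)^{|n|-1}\frac{w^n}{n!}\,e^{(y+a\cdot n)(\theta-1)},$$

which is (3.2). Finally, φ_w′ = κ_w ∘ M⁻¹ gives m_w = M ∘ τ_w. Integrate (3.2) against σ. Fubini's theorem applies since τ_w(θ) < 0. ∎

If σ is positive, all the combinations φ_w are infinitely divisible. We will perturb σ so that σK_w stays positive only for chosen w.

### 3.2 Removing a ball

**Proposition 3.** *Suppose a₁, …, a_k are linearly independent over ℚ. Let u ∈ Δ, r > 0 and c > 2. There is a signed measure h, supported on the points c and c − 2aᵢ, c − aᵢ, c + aᵢ (1 ≤ i ≤ k), such that for every w ∈ Δ:*

1. *the mass of hK_w at c has the sign of ‖w − u‖² − r²;*
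2. *hK_w is nonnegative away from c.*

*Proof.* Put γ = 2 − ‖u‖² + r² > 0. Let h({y}) = g(y)/y, where

$$g(c-2a_i)=\frac2{c^2},\qquad g(c-a_i)=\frac{2(1-u_i)}c,\qquad g(c)=-\gamma,\qquad g(c+a_i)=\gamma(c+1),$$

and g = 0 elsewhere. By (3.1), hK_w is purely atomic, and its mass at x is e^{−x}/x times

$$G(x)=\sum_n g(x-a\cdot n)\frac{(xw)^n}{n!}.$$

Let eᵢ be the standard basis vectors. By rational independence, only n = 2eᵢ, n = eᵢ and n = 0 contribute at x = c. Using Σwᵢ = 1,

$$G(c)=\sum_iw_i^2+2\sum_i(1-u_i)w_i-\gamma=\|w-u\|^2-r^2 .$$

The only negative value of g is g(c). So it remains to consider x = c + a·n with n ≠ 0, where the only possibly negative term is −γ(xw)ⁿ/n!. The points c + aᵢ with nᵢ ≥ 1 contribute

$$\gamma(c+1)\sum_{i:\,n_i\ge1}\frac{(xw)^{n-e_i}}{(n-e_i)!}\ \ge\ \gamma(c+1)\frac{|n|}{x}\,\frac{(xw)^n}{n!}\ \ge\ \gamma\,\frac{(xw)^n}{n!}.$$

Here we used wᵢ ≤ 1 and x ≤ c + |n| ≤ (c+1)|n|. Hence G(x) ≥ 0. ∎

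### 3.3 Realization theorem

**Theorem 1.** *Let φ be an infinitely divisible generator with φ′ bounded above and x|φ‴(x)| ≤ Lφ″(x) for some constant L. Let C ⊂ Δ be closed and 0 < ε < 1. There are real-analytic generators φ₁, …, φ_k on (0,∞) whose divergences are linearly independent, satisfy*

$$(1-\varepsilon)D_\varphi\le D_{\varphi_i}\le(1+\varepsilon)D_\varphi\quad\text{on }(0,\infty)^2, \tag{3.3}$$

*and have the following properties.*

**(a)** *If w ∈ C, then φ_w is infinitely divisible, so βφ_w is exponential for all β > 0. These families are regular if that of φ is.*

**(b)** *If w ∉ C, then βφ_w fails to be exponential for some β > 0.*

**(c)** *If w ∉ C and φ is compound Poisson, then βφ_w is exponential for no β > 0.*

**(d)** *If w ∉ C and φ(x) = −α log x, then βφ_w is exponential for no β ∈ (0, 1/α).*

The hypotheses hold for every power divergence with p > 1, and (c) applies when 1 < p < 2.

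*Proof.* Adding a linear function to φ, we may assume Θ = (−∞,0). Let m and μ be as in Definition 2, and choose Y with μ((0,Y]) > 0. Let η ∈ (0,1) be small.

*The construction.* Write Δ ∖ C as the union of at most countably many sets {w ∈ Δ : ‖w − u_j‖ < r_j} with u_j ∈ Δ. Let A be the ℚ-span of the locations of the atoms of μ. Since A is countable, we can choose aᵢ ∈ (0,η) and c_j ∈ [Y+2, Y+3] that are jointly linearly independent over ℚ modulo A.

Let h_j be the measure of Proposition 3 for (u_j, r_j, c_j), and put h = Σδ_jh_j with δ_j > 0. This measure is supported in [Y, Y+4], and we can make its total variation ‖h‖ as small as we wish. For t < 0 its Laplace transform H satisfies

$$|H(t)|\le\|h\|e^{Yt},\qquad |H'(t)|\le(Y+4)\|h\|e^{Yt}.$$

On the other hand,

$$m(t)\ge\mu((0,Y])\,e^{Yt},\qquad m'(t)\ge e^{Yt}\int_{(0,Y]}y\,\mu(dy).$$

So we can choose the δ_j such that |H| ≤ ηm and |H′| ≤ ηm′. Then σ = μ + h and M = m + H satisfy the hypotheses of Proposition 2. Let φ₁, …, φ_k be the resulting generators. The mean function m_w is the transform of

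$$\mu_w=\mu K_w+\sum_j\delta_j\,h_jK_w .$$

No nontrivial linear combination of the κᵢ is constant, so the divergences are linearly independent.

*Closeness.* At x = M(t) we have

$$\frac{\varphi_i''(x)}{\varphi''(x)}=\kappa_i'(t)\cdot\frac{m'(t)}{M'(t)}\cdot\frac{\varphi''(m(t))}{\varphi''(M(t))}.$$

The first two factors tend to 1 uniformly as η → 0. So does the third, since its logarithm is at most L|log(M(t)/m(t))| in absolute value. For small η, (3.3) now follows from (2.1).

*Part (a).* For w ∈ C, Proposition 3 gives μ_w ≥ 0, so φ_w is infinitely divisible. The substitution θ = κ_w(t) turns ∫m_w(θ)dθ into ∫M(t)κ_w′(t)dt. This diverges at 0 exactly when ∫m(t)dt does, which proves the claim about regularity.

*An isolated negative atom.* From now on let w ∉ C. Choose j with ‖w − u_j‖ < r_j and write c = c_j. The atoms of μ_w are of two kinds:

- points y + a·n, where y > 0 is an atom of μ and n ∈ ℕᵏ;
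- points c_l + a·n, where n ∈ ℤᵏ.

By independence, only h_jK_w has mass at c. Hence μ_w({c}) < 0.

Moreover, *c is not a sum of two or more atoms of μ_w*, even with repetitions. Indeed, suppose a sum of atoms equals c. Comparing coefficients of the c_l shows that exactly one term is of the second kind. Comparing components in A then shows that the positive numbers y in the other terms add up to 0. So there are no other terms.

*Part (b).* The function ψ_w″ is the transform of xμ_w(dx), which is not a positive measure. Apply the converse stated after Definition 2.

*Part (c).* Let ν(dx) = μ_w(dx)/x. Since K_w(y,·) is supported on [y,∞), for θ < 0 we have

$$\int e^{\theta x}|\nu|(dx)\le\int e^{y\tau_w(\theta)}\frac{|\sigma|(dy)}y<\infty .$$

Thus ψ_w is a constant plus the transform of ν. Therefore e^{βψ_w} is a positive constant times the transform of the signed measure

$$\lambda=\sum_{q\ge0}\frac{\beta^q}{q!}\,\nu^{*q}. \tag{3.4}$$

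The atomic part of a convolution is the convolution of the atomic parts. Hence only q = 1 contributes at c, and λ({c}) = βν({c}) < 0. By uniqueness, e^{βψ_w} is not the transform of a positive measure.

*Part (d).* Here μ(dy) = α dy. By (3.1), μ_w equals αe^{−x}dx near 0. Put

$$\nu(dx)=\frac{\mu_w(dx)-\alpha e^{-x}dx}{x}.$$

This measure vanishes near 0, so its transform converges absolutely for θ < 0. Define λ by (3.4). As before, λ({c}) < 0. Now e^{βψ_w} is a positive constant times the transform of Γ ∗ λ, where Γ is the gamma law with transform (1 − θ)^{−αβ}. For 0 < s ≤ 1,

$$\frac{(\Gamma*\lambda)([c,c+s])}{\Gamma([0,s])}=\int_{[0,c+1]}\frac{\Gamma([c-x,\,c-x+s])}{\Gamma([0,s])}\,\lambda(dx).$$

Since αβ < 1, the density of Γ is decreasing on (0,∞) and unbounded at 0. So the integrand is at most 1, and it tends to the indicator of {c} as s → 0. By dominated convergence the integral tends to λ({c}) < 0. Thus Γ ∗ λ is not positive. ∎

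**Corollary 1.** *A set C ⊂ Δ has the form {w : φ_w is exponential} for some generators φ₁, …, φ_k if and only if it is closed. For closed C and any ε > 0, the generators can be taken real-analytic, with divergences within a factor 1 ± ε of the Itakura-Saito distance. The families for w ∈ C are then regular and have Lebesgue densities.*

*Proof.* Necessity is Proposition 1. For sufficiency, assume ε < 1 and apply Theorem 1 to φ = −(1 − ε/2) log x with tolerance ε/2. Use (a) and (d) with β = 1. The representation by Γ ∗ λ holds for every w, and this measure is absolutely continuous. ∎

Summing these generators over coordinates gives the same sets of weights in every dimension. Indeed, Π_j e^{βψ(θ_j)} is the transform of a positive measure exactly when e^{βψ} is.

## 4 Rigidity

We now let the natural parameter range over the whole line. The square loss, I-divergence and logistic loss are of this kind. Up to a positive factor and an additive constant, their generators have derivatives

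$$\ell(x)=x\ \text{ on }\mathbb R,\qquad \ell(x)=\log x\ \text{ on }(0,\infty),\qquad \ell(x)=\log\frac x{1-x}\ \text{ on }(0,1). \tag{4.1}$$

**Theorem 2.** *Let φ₀ and φ₁ be generators on the same interval S, with φ₀′(S) = φ₁′(S) = ℝ and with non-proportional divergences. Suppose that either*

**(i)** *φ₀ generates one of the three divergences (4.1) and φ₁ is exponential, or*

**(ii)** *φ₀ and φ₁ are both infinitely divisible.*

*Then αφ₀ + βφ₁ is exponential for no α, β > 0.*

*Proof.* Suppose that φ₂ = αφ₀ + βφ₁ is exponential. As in Example 2, the mean functions m₀, m₁, m₂ are meromorphic on ℂ. Rescaling a generator preserves this property, and it preserves infinite divisibility. So we absorb α and β and write φ₂ = φ₀ + φ₁. We show that φ₀″ and φ₁″ are proportional.

**Case (i).** We may assume φ₀′ = αℓ. Let E be the set of endpoints of S on the Riemann sphere, namely {∞}, {0,∞} or {0,1}. The function ℓ continues analytically along every path avoiding E, and its real part is single-valued. On ℝ the functions

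$$\Phi(\theta)=\theta+\alpha\ell(m_1(\theta)),\qquad \Psi(\theta)=\theta-\alpha\ell(m_2(\theta))$$

are mutually inverse, and m₂ ∘ Φ = m₁.

Suppose m₁(θ\*) ∈ E for some θ\* ∈ ℂ. Continue Φ, and the identity m₂ ∘ Φ = m₁, to the universal cover of a small punctured disc at θ\*. There Φ either has a pole, or equals q log(θ − θ\*) plus an analytic function, with q real and nonzero. In the second case exp(Φ/q) is a local coordinate at θ\*. In both cases there are points θ_n → θ\*, and branches, at which Φ(θ_n) is real and |Φ(θ_n)| → ∞.

The numbers x_n = m₁(θ_n) = m₂(Φ(θ_n)) then lie in S and leave every compact subset of S. Taking real parts in the definition of Φ gives

$$\operatorname{Re}\theta_n=\varphi_2'(x_n)-\varphi_0'(x_n)=\varphi_1'(x_n).$$

The left side is bounded and the right side is not, a contradiction. So m₁ omits E. The same argument with Ψ shows that m₂ omits E.

Hence Φ and Ψ are mutually inverse entire functions, and Φ is affine. Since φ₂′ = Φ ∘ φ₁′, proportionality follows.

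**Case (ii).** Now m₀ and m₁ are entire transforms of positive measures μ₀ and μ₁ on (0,∞). In particular |mᵢ(u)| ≤ mᵢ(Re u) for i = 0, 1. The real-analytic function f = φ₀′ ∘ m₂ satisfies 0 < f′ < 1 and

$$m_0(f(\theta))=m_2(\theta)=m_1(\theta-f(\theta)),\qquad\theta\in\mathbb R .$$

It suffices to prove that f is affine. Let U ⊃ ℝ be the plane with the zeros and poles of m₂ removed, and consider the analytic set

$$Z=\{(\theta,u)\in U\times\mathbb C:\ m_0(u)=m_2(\theta)=m_1(\theta-u)\}.$$

The bounds on m₀ and m₁ give, at every point of Z,

$$\varphi_0'(|m_2(\theta)|)\ \le\ \operatorname{Re}u\ \le\ \operatorname{Re}\theta-\varphi_1'(|m_2(\theta)|). \tag{4.2}$$

*Step 1: real fibers.* For real θ, both ends of (4.2) equal f(θ), so u = f(θ) + iv with v real. The equations defining Z then force e^{ivy} = 1 almost everywhere for both μ₀ and μ₁. The numbers iv with this property form a group P of common periods of m₀ and m₁. It is either {0} or (2πi/ω)ℤ for some ω > 0. Put χ(u) = u in the first case and χ(u) = e^{ωu} in the second.

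*Step 2: lifting paths.* The fibers of Z over U are discrete, and Z contains the complexified graph of f near 0. Let X be the normalization of the irreducible curve in Z containing this germ. It is a connected Riemann surface with a proper holomorphic map (θ,u) : X → U × ℂ. Let N be the countable set of critical values of θ on X.

We claim that every path γ in U ∖ N lifts to X from any point above γ(0). Suppose a lift is defined on [0,s). By (4.2), Re u is bounded along it.

If u were unbounded, there would be times tending to s at which arcs of u start, each running from a point u_n until it first reaches distance 1 from u_n. The functions m₀(· + i Im u_n) are locally uniformly bounded. Along a subsequence they converge to an entire function g, and the translated arcs converge to a continuum with more than one point. On this continuum g = m₂(γ(s)) ≠ 0, so g is a nonzero constant. This contradicts |g(z)| ≤ m₀(Re z), since the right side tends to 0 as Re z → −∞.

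So u is bounded, and by properness the lift has a limit point above γ(s). There θ is a local biholomorphism, so the lift extends. This proves the claim. Since U ∖ N is path connected, it also shows that θ maps X onto U.

*Step 3: continuation of f.* Take two points of X above the same point of U ∖ N. Join that point to a real point by a path in U ∖ N, and lift the path from both. By Step 1, the two resulting germs of u, as functions of θ, differ by a constant in P. So the original germs differ by that constant too.

Thus χ(u) is constant on fibers over U ∖ N. By continuity and openness of θ, it is constant on all fibers. It therefore defines a holomorphic function F on U, equal to χ ∘ f on ℝ.

Since θ is onto, (4.2) gives φ₂′(|m₂(θ)|) ≤ Re θ throughout U. Equivalently,

$$|m_2(\theta)|\le m_2(\operatorname{Re}\theta). \tag{4.3}$$

For real r we have m₀ ≥ m₂(r) on [f(r),∞). So (4.3) shows that F omits the real ray [χ(f(r)),∞) on U ∩ {Re θ < r}. Its isolated singularities can then be neither poles nor essential, and F is entire.

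If P ≠ {0}, the same argument with m₁ applies to e^{ωθ}/F, so F has no zeros. In both cases f extends to an entire function, and m₀ ∘ f = m₂ on ℂ.

*Step 4: growth.* By (4.3), f omits [f(r),∞) on the disc |θ| < r. So the principal square root √(f(r) − f(θ)) has positive real part there, and it is real at 0. By the Schwarz lemma, its modulus on |θ| ≤ r/2 is at most three times its value at 0. Hence

$$|f(\theta)|\le|f(r)|+9\,(f(r)-f(0))=O(r),\qquad|\theta|\le r/2 .$$

By Liouville's theorem, f is affine. ∎

**Example 3.** The condition φ₁′(S) = ℝ cannot be dropped. Let φ₁ be the infinitely divisible generator with m₁(θ) = Σ_{n≥1} n e^{2nθ} for θ < 0. Writing x = z + z² with z > 0, we get φ₁′(x) = ½ log(z/(1+z)). Adding half the I-divergence gives the derivative log z. The resulting mean function is e^θ + e^{2θ}, so the combination is infinitely divisible.

Theorems 1 and 2 locate a transition in the scale of power divergences. For every p > 1, arbitrarily small neighborhoods in the sense of (3.3) realize every closed set as the set of infinitely divisible combinations. At p = 1, any generator whose divergence is within a constant factor of the I-divergence has Θ = ℝ. So no two non-proportional infinitely divisible divergences of this kind have an exponential positive combination.

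## 5 Related Work

The correspondence between Bregman divergences and exponential families is developed in [1, 2]. In one dimension, deciding whether φ is exponential amounts to deciding whether 1/φ″ is a variance function. The literature on that problem classifies particular forms, such as powers [4, 6] and cubic polynomials [9]. Blending divergences adds the *reciprocals* of variance functions and generally leaves these classes. We know of no earlier description of the possible sets of weights.

The multiples βφ of a single generator give the exponential dispersion models of Jørgensen [6]. The admissible β form an additive semigroup, because the corresponding measures can be convolved. Letac, Malouche and Maurer [8] study a nontrivial example. Theorem 1 shows that no such closure law holds between non-proportional divergences, even when all their multiples are exponential.

Several of our tools are classical. The kernel (3.1) is a first-passage law of the kind given by Kendall's identity [7]. Letac and Mora [9] used Lagrange inversion and first-passage times to construct exponential families. Our additions are the use of this kernel to linearize a whole simplex of divergences, and the signed perturbations that prescribe its set of weights.

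Excluding variance functions through the meromorphic continuation of the mean function is the method of Bar-Lev, Bshouty and Enis [3]. They show in particular that a meromorphic variance function with a meromorphic mean function is a polynomial of degree at most two. Theorem 2 makes no assumption on the continuation of the variance functions. The last step of its proof is a variant of Pólya's growth estimate for compositions [10].

## 6 Conclusion

The weights for which a convex combination of Bregman divergences has an exponential family can form any closed set. Analyticity and uniform closeness to the Itakura-Saito distance impose no further restriction. Near the compound Poisson power divergences, even rescaling the combination does not help. The algorithms of [1] remain well defined for all weights, but their likelihood interpretation cannot be inferred from that of the components.

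Three questions remain open here. We do not know whether the all-or-nothing statement of Theorem 1(c) holds near the Itakura-Saito distance itself. Our examples are not supported on a lattice, so the case of count data is unresolved. Finally, Theorem 2 may extend to all pairs of scalar exponential generators with Θ = ℝ. It does not extend as stated to higher dimensions, since Mahalanobis distances are closed under addition.
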